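# Learning Nonlinear Systems Is Easier from a Trajectory than from Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Wiener system passes its input through $r$ linear filters with $q$ taps each, and then through a static nonlinearity. We prove that, for each fixed $r$, such a system can be learned in polynomial time from one trajectory driven by white Gaussian noise, provided that the filter outputs vary slowly. The nonlinearity is an arbitrary unknown bounded Lipschitz function. For filters of bounded gain, the number of samples is nearly linear in $q$.

From independent samples with the same distribution, learning these same systems is as hard as worst-case lattice problems. The dependence created by the dynamics is thus what makes them tractable.

## 1 Introduction

Campi and Kumar [1] carried Probably Approximately Correct (PAC) learning over to dynamical systems, where the regressors are overlapping windows of one stationary input. They closed by noting that the computational effort had been left aside. Most of the theory of learning from dependent data, from [2] to [3], bounds what is lost relative to independent data. Here we show that, in computational effort, overlapping windows can bring a superpolynomial gain.

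We study Wiener systems, a classical structure which can approximate any time-invariant system with fading memory [4]. The usual identification methods require information on the nonlinearity, such as monotonicity or a nonzero correlation with a linear or quadratic function [5, 6, 7].

With independent regressors, Wiener systems are known as multi-index models, and there is strong evidence that some such restriction is unavoidable. The best efficient methods use about $q^{\max(1,k/2)}$ samples, where the *generative exponent* $k$ depends on the nonlinearity and can be arbitrarily large. Low-degree polynomial methods cannot do better [8, 9]. Moreover, a polynomial algorithm for all Lipschitz nonlinearities would give a polynomial quantum algorithm for worst-case lattice problems, even if $r=1$ [10, 11].

Our main result, Theorem 1, removes both barriers when the data form a trajectory and the system is sampled well above its bandwidth. It needs no nondegeneracy condition on the nonlinearity. Theorem 2 shows that, for a fixed nonlinearity, almost any correlation between consecutive filter outputs is enough. Section 4 shows that the difficulty returns if either the overlap or the correlation is removed.

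That dependence can help computation is known for random walks on the hypercube [12, 13] and for Glauber dynamics [14]. Multi-index models are known to become easier with queries [15], or after a random shift of the input distribution [16]. From [13, 15] we take the idea that labels of nearby points reveal the influential directions. Our statistic is the principal Hessian matrix of [7], applied to a product of two outputs; input covariances conditional on output patterns were already used in [17]. The new difficulty is that a window is a shift of its predecessor, not a small perturbation of it. Only the hidden filter outputs are close, and the statistic shows the filters mixed with their own delays. Lemma 1 is the tool that separates them.

## 2 Problem Description

The input $u_t$, $t\in\mathbb Z$, is a sequence of independent $N(0,1)$ variables, and the output satisfies $|y_t|\le1$. As in [1], the outputs are conditionally independent given the input, and the conditional law of $y_t$ is a time-invariant function of $u_{-\infty}^t$. Nothing else is assumed about the noise.

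Write $x_t=(u_{t-i})_i$, and let $S$ be the delay, $(Sv)_i=v_{i-1}$. Thus $(Sv)^Tx_t=v^Tx_{t-1}$. Finite vectors are indexed from $0$ and extended by zeros. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

**Definition 1** *(Filter bank).* A bank is a real matrix $W$ with $r$ columns and rows $W_i$, $i\in\mathbb Z$, of which finitely many are nonzero. Its frequency response is the row vector $W(\omega)=\sum_iW_ie^{-\mathrm i\,i\omega}$, and its gain is $\sup_\omega\|W(\omega)\|$. It has length $q$ if $W_i=0$ outside $0\le i<q$. □

The hypothesis class $\mathcal H$ consists of the Wiener models $h(x_t)=g(V^Tx_t)$, where $V$ is a bank of length $q$ and $g:\mathbb R^r\to[-1,1]$ is measurable.

**Assumption 1.** We have
$$E[y_t\mid u_{-\infty}^t]=f(z_t),\qquad z_t=W^Tx_t,$$
where $W$ is a bank of length $q$ and gain at most $G$, $W^TW=I$, and $f:\mathbb R^r\to[-1,1]$ is $L$-Lipschitz, $L\ge1$. □

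**Assumption 2.** $\|(S-I)W\|\le\delta$. Equivalently, $\mathrm{Cov}(z_t-z_{t-1})\preceq\delta^2I$. □

**Remark 1.** By Bessel's inequality, $G=\sqrt q$ is always valid, so the gain bound is not a restriction. Assumption 2 says that the filters are low-pass. It does not make the problem low-dimensional, since for fixed $\delta$ the number of free parameters still grows linearly in $q$. □

The learner knows $q,r,L,G$, but neither $W$ nor $f$. Following [1], let $err(P,h)=E_P[(y_t-h(x_t))^2]$ and $opt(P,\mathcal H)=\inf_{h\in\mathcal H}err(P,h)$. Under Assumption 1,
$$err(P,h)-opt(P,\mathcal H)=E[(h(x_t)-f(z_t))^2].$$

**Definition 2** *(Learning).* An algorithm $(\varepsilon,\beta)$-learns a family $\mathcal P$ if its output $\hat h\in\mathcal H$ satisfies
$$P\{err(P,\hat h)-opt(P,\mathcal H)>\varepsilon\}\le\beta,\qquad\forall P\in\mathcal P.\qquad\square$$

We take $\varepsilon,\beta\in(0,1/2)$ and set
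$$K=2GL/\varepsilon,\qquad m=\binom r2+1.$$
The letter $C$ denotes constants that depend only on $r$ and may change from line to line. We count arithmetic operations; no step will need more than inverse-polynomial accuracy.

We use the following standard facts [18]. Norms of functions on $\mathbb R^r$ refer to the standard Gaussian measure. A square integrable $\varphi$ has Hermite coefficient tensors $T_k$, $k\ge0$, normalized so that, for banks $W_1,W_2$ with orthonormal columns,
$$E[\varphi(W_1^Tx_t)\,\varphi'(W_2^Tx_t)]=\sum_k\langle W_1^{\otimes k}T_k,\;W_2^{\otimes k}T'_k\rangle. \tag{1}$$
If $f_D$ is the part of $f$ of Hermite degree at most $D$, then $\|f-f_D\|^2\le L^2/D$. The directional derivative $\partial_af_D$ is the part of $\partial_af$ of degree less than $D$.

## 3 Learning from pairs of outputs

Fix an integer $J\ge2r$, let $p=q+J$, and truncate $x_t$ to its coordinates $0,\dots,p-1$. For $1\le\tau<J$ define
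$$M_\tau=E[y_ty_{t-\tau}(x_tx_t^T-I)],\qquad \Gamma_\tau=E[\nabla f(z_t)\nabla f(z_{t-\tau})^T].$$
The method rests on two observations.

i) The matrix $M_\tau$ can be estimated, and it contains $\Gamma_\tau$. When $z_t$ varies slowly, an average of the $\Gamma_\tau$ is positive in every direction on which $f$ depends appreciably, however many Hermite coefficients of $f$ vanish.

ii) The range of $M_\tau$ need not contain the filters. For one filter $w$ and $f(z)=\cos Lz$ with $L$ large, $M_1$ is essentially a multiple of $(w-Sw)(w-Sw)^T$. With several filters, one may even be a delay of another, and cancellations can occur. However, only a few lags can suffer from such cancellations.

We begin by making the last statement precise. It is essential that the constant does not depend on the lags or on the length of the bank.

**Lemma 1.** *Let $\Delta$ be a bank of gain at most $1$, and let $e>0$. For each $\tau$ in a set of positive integers, let $A_\tau,B_\tau$ be matrices with $r$ rows and norm at most $1$ such that*
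$$\|\Delta A_\tau+S^\tau\Delta B_\tau\|\le e.$$
*Then $\|\Delta A_\tau\|\le Ce^{1/C}$ for all but at most $m-1$ of these $\tau$.*

**Proof.** We may assume $e\le1$. Take any $m$ distinct lags $\tau_1,\dots,\tau_m$ from the set. We must show that one of them satisfies the bound. Multiplying by unit vectors that attain the norms $\|\Delta A_{\tau_i}\|$, we may replace the matrices by vectors $a_i,b_i$ in the unit ball of $\mathbb R^r$.

*An algebraic identity.* Let $\mathbb F=\mathbb R(\zeta)$ be the field of rational functions. Put $n_i=a_i+\zeta^{\tau_i}b_i$, and let $\mathcal K\subset\mathbb F^r$ be the $\mathbb F$-span of the $n_i$. We claim that some $a_i$ lies in $\mathcal K$.

Choose an $\mathbb F$-linear map $\phi:\mathbb F^r\to\mathbb F^r$ with kernel $\mathcal K$. Define the degree of a nonzero vector as the largest order of growth of its entries at infinity. Vectors of distinct degrees are linearly independent over $\mathbb R$. Hence the nonzero elements of $\phi(\mathbb R^r)$ have at most $r$ different degrees. If $\phi(a_i)\ne0$, the relation $\phi(a_i)=-\zeta^{\tau_i}\phi(b_i)$ shows that $\tau_i$ is a positive difference of two of these degrees. There are at most $m-1$ such differences, which proves the claim.

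Let $\mathcal Q$ be the space of real polynomials whose exponents are subset sums of $\tau_1,\dots,\tau_m$. Every minor of $[n_1,\dots,n_m,a_i]$ belongs to $\mathcal Q$. By Cramer's rule, for some $i$,
$$\pi a_i=\sum_j\pi_jn_j,\qquad \pi,\pi_j\in\mathcal Q,\quad\pi\ne0. \tag{2}$$

*A uniform version of the identity.* For a scalar or vector polynomial, let $\|\cdot\|_1$ be the sum of the norms of its coefficients. Define
$$\psi(a,b;\varrho)=\min\Big\|\pi a_i-\sum_j\pi_jn_j\Big\|_1,$$
where the minimum is over $i$ and over $\pi,\pi_j\in\mathcal Q$ with $\|\pi\|_1=1$ and $\|\pi_j\|_1\le\varrho$.

This function is continuous in $(a,b)$, which ranges over a compact set. It is nonincreasing in $\varrho$ and, by (2), eventually zero for each $(a,b)$. By Dini's theorem, $\psi(\varrho)=\max_{a,b}\psi(a,b;\varrho)$ tends to zero. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that tends to zero at infinity does so at least at a power rate, by the Łojasiewicz inequality [19, Section 2.6]. Thus
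$$\psi(\varrho)\le C\varrho^{-1/C},\qquad\varrho\ge1.$$
The lags enter $\psi$ only through the pattern of equalities among the sums $\sum_j\epsilon_j\tau_j$, $\epsilon\in\{0,1,2\}^m$. There are finitely many patterns, so $C$ indeed depends only on $r$.

Now map each vector polynomial $\sum_l\zeta^lc_l$ to the sequence $\sum_lS^l\Delta c_l$. This map has norm at most $1$ from $\|\cdot\|_1$ to $\ell^2$, and it turns multiplication by $\pi$ into $\pi(S)$. Taking $\varrho=e^{-1/2}$, we obtain $i$ and $\pi\in\mathcal Q$ with $\|\pi\|_1=1$ and
$$\|\pi(S)\Delta a_i\|\le\psi(\varrho)+m\varrho e\le Ce^{1/C}. \tag{3}$$

*Removing $\pi$.* The Turán–Nazarov inequality [20] states that a polynomial with at most $s$ nonzero terms satisfies
$$\|\pi\|_1\le(c_0/|A|)^{s-1}\sup_A|\pi|$$
for every subset $A$ of the unit circle of normalized measure $|A|>0$, with $c_0$ an absolute constant. Take $s=2^m$ and $\|\pi\|_1=1$. Then the set $\{|\pi|\le\theta\}$ has measure at most $c_0\theta^{1/(s-1)}$. If a sequence $v$ satisfies $|v(\omega)|\le1$, Parseval's identity gives
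$$\|v\|^2\le c_0\theta^{1/(s-1)}+\theta^{-2}\|\pi(S)v\|^2\qquad\text{for all }\theta>0.$$
Optimizing over $\theta$ yields
$$\|v\|\le C\|\pi(S)v\|^{1/C}. \tag{4}$$
Apply this to $v=\Delta a_i$ and use (3). □

Let $Q_\tau=(I-WW^T)S^\tau W$. Call the lag $\tau$ *$\kappa$-transversal* if the smallest singular value of $Q_\tau$ is at least $\kappa>0$.

**Lemma 2.** *Under Assumption 1 the following hold.*

*(a) $M_\tau=WA_\tau+S^\tau WB_\tau$, where $A_\tau,B_\tau$ are $r\times p$ matrices of norm at most $L$.*

*(b) If $\tau$ is $\kappa$-transversal, then $\Gamma_\tau=A_\tau H_\tau$ for a matrix with $\|H_\tau\|\le1/\kappa$. Moreover, $\|A_\tau Z\|$ and $\|B_\tau Z\|$ are at most $2\|M_\tau Z\|/\kappa$ for every matrix $Z$.*

*(c) For $\kappa=(2G)^{-C}$, at most $m-1$ lags fail to be $\kappa$-transversal.*

**Proof.** Write $x=x_t$, $z=W^Tx$ and $z'=(S^\tau W)^Tx$. By conditional independence, $y_ty_{t-\tau}$ may be replaced in $M_\tau$ by the Lipschitz function $\Psi(x)=f(z)f(z')$. Gaussian integration by parts gives $M_\tau=E[\nabla\Psi(x)x^T]$. This is (a), with
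$$A_\tau=E[\nabla f(z)f(z')x^T],\qquad B_\tau=E[\nabla f(z')f(z)x^T].$$

If $W^T\xi=0$, then $z$ is constant in the direction $\xi$. A second integration by parts, in that direction, gives $A_\tau\xi=\Gamma_\tau(S^\tau W)^T\xi$. Hence $H_\tau=Q_\tau(Q_\tau^TQ_\tau)^{-1}$ has the required properties. Next, $Q_\tau B_\tau Z=(I-WW^T)M_\tau Z$, so $\|B_\tau Z\|\le\|M_\tau Z\|/\kappa$. By (a), $\|A_\tau Z\|\le\|M_\tau Z\|+\|B_\tau Z\|$. This proves (b).

Suppose that $\kappa\le1/2$ and $\|Q_\tau b\|<\kappa$ for a unit vector $b$. Then $a=-W^TS^\tau Wb$ satisfies $1/2\le\|a\|\le1$ and $\|Wa+S^\tau Wb\|<\kappa$. If this happens at $m$ lags, Lemma 1 applied to $W/G$ gives $1/(2G)\le C\kappa^{1/C}$. This proves (c). □

To estimate $M_\tau$, take $N$ consecutive segments of the trajectory, each of length $2p$. Let $\hat M_\tau$ be the average of $y_ty_{t-\tau}(x_tx_t^T-I)$ over the last $p$ instants of all the segments.

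**Lemma 3.** *Let $0<\eta<1$ and $N=\lceil C\eta^{-3}\log^3(2p/\beta)\rceil$. With probability at least $1-\beta/2$,*
$$\|\hat M_\tau-M_\tau\|\le\eta,\qquad1\le\tau<J. \tag{5}$$

**Proof.** Let $Y_b$ be the average over segment $b$. By causality, the inputs of that segment are independent of all earlier data. So the conditional mean of $Y_b$ given those data is $M_\tau$.

Let $X$ be the $p\times p$ matrix whose columns are the windows used in the segment. Then $\|Y_b\|\le1+\|X\|^2/p$. Now $X$ is a submatrix of the circulant matrix formed from the $2p$ inputs of the segment. Its norm is therefore at most the largest modulus of their discrete Fourier coefficients, and the Gaussian tail bound gives
$$P\{\|X\|^2/p>s\}\le8pe^{-s/8}.$$
Take $s=C\log(2pN/(\beta\eta))$, and replace $Y_b$ by zero on this event. With probability at least $1-\beta/4$ nothing is replaced. The conditional means change by at most $\eta/2$.

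The matrix Azuma inequality [21] states that the average of $N$ symmetric $p\times p$ martingale differences, each of norm at most $B$, has norm above $\theta$ with probability at most $2p\exp(-N\theta^2/(8B^2))$. Apply it with $B=2(1+s)$ and $\theta=\eta/2$, and take a union bound over the lags. □

### The learning algorithm

Set
$$D=\lceil L^2/\varepsilon\rceil,\qquad J=\lceil2r(r+1)mL^2/\varepsilon\rceil,\qquad\nu=2L\sqrt{rm},\qquad\eta=K^{-C_0},$$
where $C_0$ is a large constant depending only on $r$.

1. Compute the matrices $\hat M_\tau$. Let the columns of $U_\tau$ be orthonormal eigenvectors for the $2r$ eigenvalues of $\hat M_\tau$ of largest modulus.

2. Run through all sets $\mathcal T\subset\{1,\dots,J-1\}$ of at most $rm$ lags. For each, run through all choices of $A'_\tau,B'_\tau$, $\tau\in\mathcal T$, from an $\eta$-net of the $r\times2r$ matrices of norm at most $L$. For each choice define
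$$\mathcal NX=(XA'_\tau+S^\tau XB'_\tau)_{\tau\in\mathcal T},\qquad\Xi=(\hat M_\tau U_\tau)_{\tau\in\mathcal T}.$$
Starting from the zero bank, perform $k=\lceil\eta^{-1/2}\rceil$ steps of the Landweber iteration
$$X\leftarrow X+\nu^{-2}\mathcal N^*(\Xi-\mathcal NX),$$
where the adjoint refers to the Frobenius inner product. Keep the rows $0,\dots,q-1$ of the result. Record, as a candidate, a bank $V$ of length $q$ with orthonormal columns whose span contains the columns so obtained.

3. Use fresh data, at instants $q$ apart. For each candidate $V$, estimate by medians of means the correlations of $y_t$ with the orthonormal Hermite polynomials of degree at most $D$ in $V^Tx_t$. Select the candidate with the largest sum of squared estimates. Output the corresponding polynomial, clipped to $[-1,1]$. □

As in [1], one part of the data produces a finite list and another part selects from it. Here the list has polynomial size.

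**Theorem 1.** *For every $r$ there is a constant $C$ with the following property. The family of all systems that satisfy Assumptions 1 and 2 with $\delta\le\varepsilon^2/(CL^4)$ can be $(\varepsilon,\beta)$-learned from one trajectory of length*
$$q\,(2GL/\varepsilon)^{C}\log^3(2q/\beta),$$
*with at most $q^3(2GL/\varepsilon)^{C}\log^3(2q/\beta)$ operations.*

**Remark 2.** With $G=\sqrt q$, both bounds are polynomial in $q$, $L$ and $1/\varepsilon$. If $G$ is bounded by a power of $\log q$, and $L,\varepsilon,\beta$ are fixed, the trajectory length is $q$ up to logarithmic factors. The generative exponent plays no role. □

**Proof.** We show that the algorithm has excess error at most $18\varepsilon$; it then suffices to rescale $\varepsilon$. The hypothesis on $\delta$ ensures that $JD\delta\le1/2$.

Assume (5). Call a quantity *negligible* if its norm is at most $K^C\eta^{1/C}$, with $C$ independent of $C_0$. Transversality refers to the $\kappa$ of Lemma 2(c).

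*Choice of the lags.* Let $\Omega_1$ be the set of transversal lags in $\{1,\dots,J-1\}$. Given $\Omega_i$, consider all columns of the matrices $\Gamma_\tau$, $\tau\in\Omega_i$. Choose among them a basis of their span with maximal volume. By Cramer's rule, each of the columns is a combination of this basis with coefficients in $[-1,1]$. Let $\mathcal T_i$ be the set of at most $r$ lags that supply the basis, and put $\Omega_{i+1}=\Omega_i\setminus\mathcal T_i$.

Set $\mathcal T=\mathcal T_1\cup\dots\cup\mathcal T_m$ and $\Omega=\Omega_{m+1}$. At most $(r+1)m$ of the lags $0,\dots,J-1$ lie outside $\Omega$. We follow the pass of Step 2 that uses this $\mathcal T$, with $A'_\tau$ and $B'_\tau$ within $\eta$ of $A_\tau U_\tau$ and $B_\tau U_\tau$.

*The iteration.* By Lemma 2(a) and (5), $\|\Xi-\mathcal NW\|_F\le C\eta$. In the frequency domain, $\mathcal N$ is right multiplication by a matrix of norm at most $\nu$. Hence $I-\nu^{-2}\mathcal N^*\mathcal N$ acts as a positive semidefinite contraction at every frequency. Define
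$$\Delta=(I-\nu^{-2}\mathcal N^*\mathcal N)^kW.$$
This bank has gain at most $G$. If $X$ is the last iterate, then
$$\|W-X-\Delta\|_F\le Ck\eta,\qquad\|\mathcal N\Delta\|_F\le\nu\sqrt{r/k}. \tag{6}$$
The second bound uses $\sqrt s\,(1-s)^k\le k^{-1/2}$ on $[0,1]$. Both quantities in (6) are negligible.

Since $M_\tau$ has rank at most $2r$, (5) implies $\|M_\tau(I-U_\tau U_\tau^T)\|\le2\eta$. By Lemma 2(b), for $\tau\in\mathcal T$,
$$A_\tau-A'_\tau U_\tau^T\quad\text{and}\quad B_\tau-B'_\tau U_\tau^T\quad\text{are negligible.} \tag{7}$$

By (6), we can apply Lemma 1 to $\Delta/G$, $A'_\tau/L$ and $B'_\tau/L$ with a negligible $e$. It shows that $\Delta A'_\tau$ is negligible for all but $m-1$ lags of $\mathcal T$. One of the $m$ disjoint sets $\mathcal T_i$ therefore contains no exceptional lag. For $\tau$ in this set, (7) shows that $\Delta\Gamma_\tau=\Delta A_\tau H_\tau$ is negligible. By the choice of the basis, the same holds for every $\tau\in\Omega\subset\Omega_i$. Consequently
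$$\Delta\bar\Gamma\ \text{ is negligible, where }\ \bar\Gamma=\sum_{\tau\in\Omega}\frac{2(J-\tau)}{J^2}\,\Gamma_\tau. \tag{8}$$

*The matrix $\bar\Gamma$ detects every relevant direction.* Fix a unit vector $a\in\mathbb R^r$, and let $T_l$ be the Hermite tensors of $\partial_af$. Assumption 2 gives $\|(S^jW)^{\otimes l}-W^{\otimes l}\|\le lj\delta$, which is at most $1/2$ for $l<D$ and $j<J$. By (1),
$$E\Big[\Big(\frac1J\sum_{j=0}^{J-1}\partial_af(z_{t-j})\Big)^2\Big]=\sum_l\Big\|\frac1J\sum_{j=0}^{J-1}(S^jW)^{\otimes l}T_l\Big\|^2\ge\frac14\sum_{l<D}\|T_l\|^2=\frac14\|\partial_af_D\|^2.$$
Now expand the square on the left. The lags in $\Omega$ contribute $a^T\bar\Gamma a$. Each other lag contributes at most $2L^2/J$, and their total is at most $\varepsilon/r$ by the choice of $J$. Thus
$$\|\partial_af_D\|^2\le4\,a^T\bar\Gamma a+4\varepsilon/r. \tag{9}$$

Let $\Pi$ be the projection onto the left singular vectors of $\bar\Gamma$ with singular value above $\varepsilon/r$. For unit vectors $a\in\ker\Pi$, (9) gives $\|\partial_af_D\|^2\le8\varepsilon/r$.

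Let $g(z)=E[f(z)\mid\Pi z]$, an $L$-Lipschitz function of $\Pi z$. This conditional expectation preserves Hermite degrees. The Gaussian Poincaré inequality on $\ker\Pi$, applied to $f_D$, therefore gives
$$\|f-g\|^2\le\|f-f_D\|^2+8\varepsilon\le9\varepsilon. \tag{10}$$

By (8), $\Delta\Pi$ is negligible. Let $W'$ consist of the rows $0,\dots,q-1$ of $X$. By (6), $(W-W')\Pi$ is negligible too. We now fix $C_0$ so large that
$$E[(g(W^Tx_t)-g(W'^Tx_t))^2]\le L^2\|(W-W')\Pi\|_F^2\le\varepsilon.$$
Together with (10), this shows that for one candidate $V$ some function of $V^Tx_t$ is within squared distance $16\varepsilon$ of $f(z_t)$. The best such function is a conditional expectation, and its part of degree above $D$ has squared norm at most $\|f-f_D\|^2\le\varepsilon$. So some polynomial of degree at most $D$ in $V^Tx_t$ is within squared distance $17\varepsilon$.

*Selection.* There are at most $K^C$ candidates. Each has a vector $c_V$ of at most $(D+1)^r$ Hermite coefficients, with $\|c_V\|\le1$. Given the earlier data, each term averaged in Step 3 has the correct mean and second moment at most $1$. Apply Chebyshev's inequality within groups and Azuma's inequality to the number of failed groups. With $K^C\log(2/\beta)$ terms, we get $\|\hat c_V-c_V\|\le\varepsilon/8$ for all $V$, with probability at least $1-\beta/2$.

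The selected candidate then has $\|c_V\|^2$ within $3\varepsilon/4$ of the maximum. Its excess error before clipping is
$$\|f\|^2-\|c_V\|^2+\|\hat c_V-c_V\|^2\le18\varepsilon,$$
and clipping does not increase it.

The trajectory length is $2pN+qK^C\log(2/\beta)$. Step 1 costs $O(JNp^3)$ operations, and Steps 2 and 3 cost $qK^C\log(2/\beta)$. These are within the stated bounds. □

**Remark 3.** The dependence of $\delta$ on $\varepsilon$ is due only to directions on which $f$ depends weakly. Suppose that $f$ is at squared distance more than $9\varepsilon_0$ from every function of fewer than $r$ linear forms. Choose $J$, and derive (9) and (10), with $\varepsilon_0$ in place of $\varepsilon$. Then (10) forces $\Pi=I$. The single condition $\delta\le\varepsilon_0^2/(CL^4)$ therefore allows learning to every accuracy. □

For a fixed nonlinearity, slow variation can be replaced by a much weaker condition. Let $R=E[z_tz_{t-1}^T]=W^TSW$. The matrix $\Gamma_1$ depends only on $f$ and $R$. Put
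$$\sigma(f,R)=\min\Big\{\sigma_{\min}(\Gamma_1),\ \sqrt{1-\|R\|^2}\Big\}.$$

**Theorem 2.** *Let $0<\sigma\le1$. The systems that satisfy Assumption 1 and $\sigma(f,R)\ge\sigma$ can be $(\varepsilon,\beta)$-learned within the bounds of Theorem 1, with $2GL/\varepsilon$ replaced by $2GL/(\sigma\varepsilon)$.*

*If $f$ is not constant along any direction, then $\sigma(f,R)>0$ for Lebesgue almost every $R$ with $\|R\|<1$, and for every symmetric positive definite $R$ with $\|R\|<1$.*

**Remark 4.** For one filter, this covers every nonconstant Lipschitz nonlinearity and every correlation $R\in(0,1)$. □

**Proof.** Replace $K$ by $K/\sigma$ and follow the pass of Step 2 with $\mathcal T=\{1\}$. Since $Q_1^TQ_1=I-R^TR$, the lag $1$ is $\sigma$-transversal. By (6) and (7), $\Delta A_1+S\Delta B_1$ is negligible, and hence so is $\Delta\Gamma_1+S\Delta B_1H_1$.

In the frequency domain, multiply on the right by the adjugate of $\Gamma_1+\zeta B_1H_1$, with $\zeta=e^{-\mathrm i\omega}$. This shows that $\pi(S)\Delta$ is negligible, where $\pi(\zeta)=\det(\Gamma_1+\zeta B_1H_1)$. This polynomial has at most $r+1\le2^m$ terms, and $\|\pi\|_1\ge|\det\Gamma_1|\ge\sigma^r$. By (4), applied to $\pi/\|\pi\|_1$ and the columns of $\Delta/G$, the bank $\Delta$ is negligible. The proof of Theorem 1 now concludes with $\Pi=I$ and $g=f$.

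For the second assertion, let $T_l^a$ be the Hermite tensors of $\partial_af$. By (1),
$$a^T\Gamma_1b=\sum_l\langle T_l^a,R^{\otimes l}T_l^b\rangle.$$
The series converges uniformly for complex $R$ with $\|R\|\le1$, so $\det\Gamma_1$ is analytic on the open ball. If $R$ is symmetric positive definite, then $a^T\Gamma_1a>0$ for all $a\neq0$, because $\partial_af\ne0$. Hence $\det\Gamma_1$ does not vanish identically, and its zero set has measure zero. □

## 4 The role of dependence

We first keep the systems of Theorem 1 and remove the overlap. The learner now receives independent copies of $(u_{t-q+1}^t,y_t)$.

We use the following case of the hardness theorem for continuous learning with errors [11]. Let $v$ be a uniformly random unit vector in $\mathbb R^d$. Consider independent samples $(\xi,\vartheta)$ with
$$\xi\sim N(0,I_d),\qquad\vartheta=\sqrt{8\pi d}\;v^T\xi+e\pmod{2\pi},\qquad e\sim N(0,1).$$
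Suppose that a polynomial-time algorithm distinguishes them from samples in which $\vartheta$ is uniform and independent of $\xi$. Then a polynomial-time quantum algorithm approximates the worst-case lattice problems GapSVP and SIVP within polynomial factors.

The next statement follows from the reduction of [10]. We only need to check that the hard systems can be made slow.

**Theorem 3.** *Assume that no such quantum algorithm exists. Let $r=1$, $G=\sqrt q$, $\varepsilon=0.01$ and $\beta=1/3$. No algorithm $(\varepsilon,\beta)$-learns the family of Theorem 1 from independent samples in time polynomial in $q$ and $L$.*

**Proof.** Let $L=\sqrt{8\pi d}$, and let $\delta$ be the bound in Theorem 1. Set $\ell=\lceil4/\delta^2\rceil$ and $q=d\ell$, both polynomial in $d$. Let $F:\mathbb R^d\to\mathbb R^q$ be the isometry that repeats each coordinate $\ell$ times and divides by $\sqrt\ell$.

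The filter $w=Fv$ satisfies $\|(S-I)w\|^2\le4/\ell\le\delta^2$. Hence the system $y_t=\cos(Lw^Tx_t+e_t)$, with independent standard normal $e_t$, belongs to the family. Its nonlinearity is $f(z)=\exp(-1/2)\cos Lz$, and $\|f\|^2>0.18$.

From a sample $(\xi,\vartheta)$, form $x=F\xi+(I-FF^T)\xi'$ with an independent $\xi'\sim N(0,I_q)$, and set $y=\cos\vartheta$. In the first case these are independent samples of the system above. With probability at least $2/3$, a learner then returns $h$ with $E[(y-h(x))^2]\le E[y^2]-0.17$. In the second case, $E[(y-h(x))^2]\ge E[y^2]$ for every $h$. Testing on fresh samples, with repetition, distinguishes the two cases. □

**Remark 5.** For the system in this proof, independent samples are exactly what remains when only every $q$-th output is kept. Thinning the data until they are independent thus turns a polynomial problem into an intractable one.

There is also a gap for a fixed nonlinearity. Let $w$ consist of the triples $(v_i,v_i,0)/\sqrt2$, with $v$ a random unit vector. Then $R=1/2$, and the gain is $O(\sqrt{\log q})$ with high probability. Theorem 2 uses $q$ samples up to logarithmic factors. Independent samples give the problem of [8] in dimension $q/3$, where low-degree methods need about $q^{k/2}$. □

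We next keep the overlap and remove the correlation between filter outputs. The barrier then reappears for low-degree statistics, a standard but restricted model of computation [22].

Fix $k\ge1$ and a nonzero Lipschitz $f:\mathbb R\to[-1,1]$ orthogonal to all polynomials of degree less than $k$. Under $P_1$, the filter $w$ is uniform on the unit sphere of $\mathbb R^q$, and $y_t\in\{-1,1\}$ has conditional mean $f(w^Tx_t)$. Under $P_0$, the outputs are independent fair signs, independent of the input.

**Theorem 4.** *Fix $c>0$ and $0<\gamma<k/2$, and let $n\le q^{k/2-\gamma}$. Let $\Phi$ be any square integrable function of the input and of $y_1,\dots,y_n$ whose degree in the outputs is at most $d=\lfloor\log^cq\rfloor$. Then, uniformly in $\Phi$ as $q\to\infty$,*
$$|E_{P_1}\Phi-E_{P_0}\Phi|\le o(1)\sqrt{\mathrm{Var}_{P_0}\Phi}.$$

**Proof.** The likelihood ratio is $E_w\prod_t(1+y_tf(w^Tx_t))$. Expand it in the orthonormal monomials $\prod_{t\in A}y_t$. By the Cauchy–Schwarz inequality, it suffices to show that
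$$\sum_{1\le|A|\le d}E_{w,w'}E_u\prod_{t\in A}f(w^Tx_t)f(w'^Tx_t)\longrightarrow0, \tag{11}$$
where $w'$ is an independent copy of $w$.

Let $\rho=q^{-1/2+\gamma/(2k)}$. The correlations between distinct Gaussian variables in (11) are the autocorrelations of $w$ and $w'$ at nonzero lags, and their cross-correlations. By concentration on the sphere, all have modulus at most $\rho$, except with probability $O(q)\exp(-c'q^{\gamma/k})$ for some $c'>0$. There are at most $(n+1)^d$ terms, each bounded by $1$, so this exceptional event contributes $o(1)$.

Otherwise we use a moment bound of the type in [23]. Put $j=2|A|$. The covariance matrix of the $j$ Gaussian variables equals $(1-j\rho)I+j\rho\Sigma$, where $\Sigma$ has unit diagonal and is diagonally dominant, hence positive semidefinite.

Let $O_s$ be the operator that multiplies the Hermite component of degree $l$ by $s^l$. Averaging over the independent part of the covariance replaces each $f$ by $O_{\sqrt{j\rho}}f$. For large $q$ we have $j^2\rho\le1$. Hölder's inequality and Gaussian hypercontractivity [18] then bound the term by
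$$\|O_{\sqrt{j\rho}}f\|_{L^j}^{\,j}\le\|O_{j\sqrt\rho}f\|_{L^2}^{\,j}\le(4d^2\rho)^{k|A|}.$$
The sum of these bounds is at most $\sum_{a\ge1}\big(n(4d^2\rho)^k\big)^a$. It tends to zero, because $n(4d^2\rho)^k\le(4d^2)^kq^{-\gamma/2}$. □

## 5 Concluding remarks

The computational side of the program of [1] cannot be inherited from learning with independent data. For Wiener systems with low-pass filters, one trajectory permits polynomial-time learning, while independent samples with the same distribution do not, under a standard lattice assumption.

Our setting is narrower than that of [1] in two respects: the input is Gaussian, and the regression function belongs to the model class. Whether the advantage survives undermodelling, or holds for binary inputs, remains open. The exponent in Theorem 1 comes from a semialgebraic argument, and we have not estimated its growth with $r$.
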